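# Learning Near-Optimal Bayesian Networks in Polynomial Time using Markov Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how close to the optimal Bayes net (BN) one can get with polynomially many independence tests. Under DAG-isomorphism, Gonzales and Jouve (2006) obtain in polynomial time an I-map with the optimal moral graph. This I-map may have exponentially too many parameters, and their refinement phase takes exponential time. Under the same assumptions, we give a polynomial-time approximation scheme: for every fixed $\varepsilon>0$, it returns an I-map with the optimal moral graph and at most $1+\varepsilon$ times the optimal number of parameters. We also determine the exponent of the problem. For variables with $r$ states, a ratio strictly between $r^k/(r^k-1)$ and $r^{k-1}/(r^{k-1}-1)$, with $k\ge2$, is attained with $O(n^{k+1}\log n)$ tests and requires $\Omega(n^{k+1})$ tests.

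## 1 Introduction

A BN is useful to the extent that it describes a joint distribution with few parameters. Among the structures able to represent the distribution, consistent scores favor, on large databases, those with the fewest parameters. Minimizing this number, called the *dimension*, is therefore the standard formulation of large-sample structure learning (Chickering et al., 2004). We consider it for a distribution on $n$ variables whose conditional independences (CIs) are exactly those of a DAG $\mathcal B^*$.

Two classes of guarantees are available. Algorithms of the first class, such as PC (Spirtes et al., 2000) and GES (Chickering, 2002), recover $\mathcal B^*$ up to equivalence. They are exponential in the worst case, and for test-based methods this is unavoidable (Zhang et al., 2024; Mokhtarian et al., 2025). Algorithms of the second class are polynomial but recover only partial information. In particular, Gonzales and Jouve (2006, Propositions 1 and 2) learn the optimal Markov net (MN) $\mathcal G^*$, which is the moral graph of $\mathcal B^*$. Their algorithm MN2BN then turns it into a directed I-map with moral graph $\mathcal G^*$.

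The right moral graph does not imply a small dimension. Take binary variables, and let $X$ have $m$ parents and a single child, which has $m$ other parents. Give each pair of these $2m+1$ relatives of $X$ its own additional common child. Then $X$ belongs to a single maximal clique of $\mathcal G^*$, so MN2BN may select it first and give it $2m+1$ parents. This costs $2^{2m+1}$ parameters, whereas $\mathcal B^*$ has $3\cdot2^m+O(m^2)$.

We show that polynomial time suffices to come arbitrarily close to the optimum, and we determine how the exponent depends on the accuracy.

**Theorem.** *Assume DAG-isomorphism and sound tests. Let every variable have at least $r\ge2$ states, and put $\rho_k=r^k/(r^k-1)$.*

*(a) For every $k\ge1$, a deterministic algorithm using $O(n^{k+2})$ tests and time $n^{k+O(1)}$ returns a directed I-map $\mathcal B$ with moral graph $\mathcal G^*$ and $\dim\mathcal B\le\rho_k\dim\mathcal B^*$.*

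*(b) Fix $k\ge2$, a ratio $\rho>\rho_k$ and a bound on the number of states. The same guarantee with ratio $\rho$ is obtained with $O(n^{k+1}\log n)$ tests.*

*(c) Fix $r$, $k\ge2$ and $1\le\rho<\rho_{k-1}$. Any algorithm that returns, with probability at least $2/3$, a directed I-map of dimension at most $\rho\dim\mathcal B^*$ needs $\Omega(n^{k+1})$ tests in the worst case.*

For binary variables, and up to one logarithmic factor, ratios in $(4/3,2)$ thus cost $n^3$ tests, ratios in $(8/7,4/3)$ cost $n^4$, ratios in $(16/15,8/7)$ cost $n^5$, and so on. By (c), no scheme attains $1+\varepsilon$ with $f(\varepsilon)n^{O(1)}$ tests.

Section 2 fixes the notation. Section 3 builds a nested sequence of MNs, and Section 4 refines it to prove (a) and (b). Section 5 proves (c). Section 6 discusses earlier work and the limits of the result.

## 2 Background

Let $\mathcal V$ be a set of $n$ variables with distribution $P$, and let $r_X\ge r$ be the number of states of $X$. We assume throughout that $P$ is *DAG-isomorph*: its CIs are exactly the d-separations of a DAG $\mathcal B^*$. The learner accesses $P$ only through *tests*, which tell correctly whether $X\perp\!\!\!\perp Y\mid\mathbf Z$ for two variables $X,Y$ and a set $\mathbf Z$. A DAG is an *I-map* if all its d-separations hold in $P$.

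The *family* of a node consists of the node and its parents. A *clique* is any set of pairwise adjacent nodes. The *moral graph* of a DAG joins two nodes when they lie in a common family. A set is *ancestral* if it contains the parents in $\mathcal B^*$ of all its nodes.

For $\mathbf W\subseteq\mathcal V$, let $\mathcal G_{\mathbf W}$ be the MN on $\mathbf W$ in which $XY$ is an edge when $X$ and $Y$ are dependent given $\mathbf W\setminus\{X,Y\}$. It is computed with $O(n^2)$ tests. By Lauritzen et al. (1990), $\mathbf Z$ d-separates $\mathbf X$ from $\mathbf Y$ if and only if it separates them in the moral graph of the subgraph induced by the smallest ancestral set containing $\mathbf X\cup\mathbf Y\cup\mathbf Z$. This has three immediate consequences.

- **(M1)** If $\mathbf W$ is ancestral, $\mathcal G_{\mathbf W}$ is the moral graph of the subgraph of $\mathcal B^*$ induced by $\mathbf W$. Hence $\mathcal G_{\mathcal V}=\mathcal G^*$, and $\mathcal G_{\mathbf W}\subseteq\mathcal G_{\mathbf W'}$ for ancestral sets $\mathbf W\subseteq\mathbf W'$.
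- **(M2)** Two nodes that are nonadjacent in $\mathcal G_{\mathbf W}$ remain so when an ancestor of a node of $\mathbf W$ is added to $\mathbf W$.
- **(M3)** If $XY$ is an edge of $\mathcal G_{\mathbf W}$ and $\mathbf W'\supseteq\mathbf W$ is ancestral, then $\mathcal G_{\mathbf W'}$ has a chain from $X$ to $Y$ with no inner node in $\mathbf W$.

For a DAG $\mathcal B$, let $\mathcal S(\mathcal B)$ be the collection of nonempty sets in which one node has all the others among its parents. This is the characteristic imset of Studený et al. (2010). Write $\mathcal S^*=\mathcal S(\mathcal B^*)$. Define the *weight* $w(\mathbf S)=\prod_{X\in\mathbf S}(r_X-1)$, and let $\|\mathbf S\|=\prod_{X\in\mathbf S}r_X$, which is the total weight of the subsets of $\mathbf S$. Expanding the products gives

$$\dim\mathcal B=\sum_X(r_X-1)\prod_{Y\text{ parent of }X}r_Y=\sum_{\mathbf S\in\mathcal S(\mathcal B)}w(\mathbf S).\tag{1}$$

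Put $\Delta=\dim\mathcal B^*$. Since $r_X\le2(r_X-1)$,

$$\sum_{\mathbf Q\text{ family of }\mathcal B^*}\|\mathbf Q\|\le2\Delta.\tag{2}$$

The following fact is known (see Hu and Evans, 2020).

**Lemma 1.** *Every directed I-map $\mathcal B$ satisfies $\mathcal S^*\subseteq\mathcal S(\mathcal B)$. Hence $\Delta$ is the smallest dimension of a directed I-map.*

*Proof.* Let $\mathbf S\in\mathcal S^*$, and let $Z$ be its last node in a topological order of $\mathcal B$. Suppose that $A\in\mathbf S\setminus\{Z\}$ is not a parent of $Z$ in $\mathcal B$. Then $A$ and $Z$ are independent given these parents and $\mathbf S\setminus\{A,Z\}$. But in $\mathcal B^*$ they are adjacent or have a common child in $\mathbf S$, a contradiction. □

## 3 Layered Markov network search

A *layering* is an ordered partition $(\mathbf K_1,\dots,\mathbf K_m)$ of $\mathcal V$ such that every $\mathbf K_1\cup\dots\cup\mathbf K_i$ is ancestral. When a layer $\mathbf K$ is under discussion, $\mathbf U$ denotes the union of the earlier layers, and $\mathcal G=\mathcal G_{\mathbf U\cup\mathbf K}$ is the *graph of the layer*.

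The *layer of* a nonempty set is the last layer that it meets. The set is *admitted* if it is a clique in the graph of its layer, and *spurious* if it is admitted but not in $\mathcal S^*$. By (M1), all sets in $\mathcal S^*$ are admitted, and refining a layering can only shrink the collection of admitted sets.

The search starts from the single layer $\mathcal V$, with graph $\mathcal G^*$. Only the following procedure modifies the layering.

```
Algorithm PROBE
Input : nonempty set T, with layer K (and associated U, G)
Output : "pass" or "split"
  1. W ← U ∪ T
  2. search an edge XY of G inside T s.t. X ⫫ Y | W \ {X,Y}
  3. if there is none then return "pass"
  4. while some A ∈ K \ W satisfies X ⫫ Y | (W ∪ {A}) \ {X,Y} do
  5.     add A to W
  6. replace K by the layers K ∩ W and K \ W, and compute G_W
  7. return "split"
End of algorithm
```

**Lemma 2.** *A split produces a layering with one more layer. All the probes that split use $O(n^3)$ tests in total. A probe that passes uses at most $|\mathbf T|^2$ tests.*

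*Proof.* At line 6, an ancestor of a node of $\mathbf W$ lying outside $\mathbf W$ would belong to $\mathbf K$, and by (M2) the loop would not have stopped. So $\mathbf W$ is ancestral. It meets $\mathbf K$ because $\mathbf T$ does. It differs from $\mathbf U\cup\mathbf K$ because $XY$ is an edge of $\mathcal G$ but not of $\mathcal G_{\mathbf W}$. Hence there are at most $n-1$ splits, each using $O(n^2)$ tests. A pass makes tests only at line 2. □

For the analysis, fix a topological order $\prec$ of $\mathcal B^*$ that lists, one after the other, the layers of the finest layering reached during the run. It then does so for every layering of the run. Unless stated otherwise, "last" refers to $\prec$. Let $\mathcal G_{\preceq Z}$ be the MN of the ancestral set $\{Y:Y\preceq Z\}$. It is a subgraph of the graph of the layer of $Z$. In it, the neighbors of $Z$ are its parents in $\mathcal B^*$, and they form a clique. Applying (M3) to $\mathbf U\cup\mathbf T$ gives:

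- **(M4)** Suppose $\mathbf T$ passes a probe and has last node $Z$. If $A\in\mathbf T$ is adjacent to $Z$ in the graph used by that probe, then $\mathcal G_{\preceq Z}$ has a chain from $Z$ to $A$ with no inner node in $\mathbf T$.

To direct a layer, we *peel* it, selecting nodes as MN2BN does. Start with $\mathbf W=\mathbf U\cup\mathbf K$. While some $X\in\mathbf W\cap\mathbf K$ forms a clique of $\mathcal G$ with its neighbors in $\mathbf W$, call this clique $\mathbf F_X$ and delete $X$ from $\mathbf W$. The peeling is *complete* if it ends with $\mathbf W=\mathbf U$. It has two properties.

- **(P1)** At any stage, two nodes of $\mathbf W$ joined in $\mathcal G$ by a chain with no inner node in $\mathbf W$ are adjacent. Otherwise, a shortest such chain could be shortened at its first deleted node.
- **(P2)** If the peeling is complete, every clique of $\mathcal G$ meeting $\mathbf K$ lies in $\mathbf F_X$, where $X$ is its first deleted node.

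**Lemma 3.** *If the peeling stops at $\mathbf W\ne\mathbf U$, then* PROBE$(\mathbf W)$ *splits.*

*Proof.* The last node $Z$ of $\mathbf W$ is in $\mathbf K$ and cannot be deleted, so it has two nonadjacent neighbors $X,Y\in\mathbf W$. If the probe passes, (M4) gives chains in $\mathcal G_{\preceq Z}$ from $Z$ to $X$ and from $Z$ to $Y$, with no inner node in $\mathbf W$. Their second nodes are parents of $Z$, hence equal or adjacent. So $X$ and $Y$ are joined in $\mathcal G$ by a chain with no inner node in $\mathbf W$, contradicting (P1). □

An *obstruction* is a spurious set that is inclusion-maximal among the spurious sets of its layer. A probe may fail to expose a spurious set, but the next lemma shows that it always exposes an obstruction.

**Lemma 4.** *Let $\mathbf T$ be an obstruction in a layer $\mathbf K$ whose peeling is complete.*

*(i) If $\mathbf Q\supseteq\mathbf T$ is a clique of $\mathcal G$, then in $\mathcal B^*$ the nodes of $\mathbf Q\setminus\mathbf T$ are pairwise adjacent, and each is a child of every node of $\mathbf T$.*

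*(ii) At no time of the run, earlier or later, does $\mathbf T$ pass a probe while admitted.*

*Proof.* Let $Z$ be the last node of $\mathbf T$.

(i) For $Y\in\mathbf Q\setminus\mathbf T$, maximality gives $\mathbf T\cup\{Y\}\in\mathcal S^*$. The last node of this set has all the others as parents. It is not $Z$, since $\mathbf T\notin\mathcal S^*$, so it is $Y$. For $Y\prec Y'$ in $\mathbf Q\setminus\mathbf T$, we likewise have $\mathbf T\cup\{Y,Y'\}\in\mathcal S^*$, so $Y$ is a parent of $Y'$.

(ii) Suppose $\mathbf T$ passes while admitted. As $\mathbf T\notin\mathcal S^*$, some node of $\mathbf T\setminus\{Z\}$ is not a parent of $Z$. For each such node, the chain given by (M4) leaves $Z$ through a parent outside $\mathbf T$. The parents of $Z$ outside $\mathbf T$ thus form a nonempty clique, contained in one component $\mathbf R$ of $\mathcal G_{\preceq Z}-\mathbf T$. Every node of $\mathbf T$ has a neighbor in $\mathbf R$. For nodes in the family of $Z$ this holds because the family is a clique, and for the others it follows from the chains.

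Let $\mathcal G^+$ be $\mathcal G$ with $\mathbf U$ turned into a clique. It is chordal, because the peeling order followed by $\mathbf U$ is a perfect elimination order. Working in $\mathcal G^+$, choose $Y\in\mathbf R$ with the most neighbors in $\mathbf T$. We claim that $Y$ is adjacent to all of $\mathbf T$.

Suppose $A\in\mathbf T$ is not adjacent to $Y$. Take a shortest chain $Y=Y_0,\dots,Y_j$ in $\mathbf R$ ending at a neighbor of $A$. Let $B\in\mathbf T$ be adjacent to $Y$, and let $i$ be the largest index such that $B$ is adjacent to $Y_i$. If $i<j$, then $B,Y_i,\dots,Y_j,A$ is a chordless cycle of length at least four. So $i=j$ for every such $B$, and $Y_j$ has more neighbors in $\mathbf T$ than $Y$. This proves the claim.

Thus $\mathbf T\cup\{Y\}$ is a clique of $\mathcal G^+$. Its first deleted node $X$ lies in $\mathbf K$, so it has the same neighbors in $\mathcal G$ as in $\mathcal G^+$. Hence $\mathbf T\cup\{Y\}\subseteq\mathbf F_X$ is a clique of $\mathcal G$. By (i), $Y$ is a child of $Z$, contradicting $Y\prec Z$. □

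A *top clique* is a maximal clique of the graph of a layer that meets this layer. A layering is *stable* if all peelings are complete and every top clique has already passed a probe.

```
Algorithm STABILIZE
Input : the current layering
Output : a stable refinement of it
  1. peel every layer
  2. if a peeling stops at W ≠ U then call PROBE(W) and go to line 1
  3. foreach top clique Q that has not yet passed a probe do
  4.     if PROBE(Q) = "split" then go to line 1
End of algorithm
```

By (P2), the top cliques at line 3 are found among the sets $\mathbf F_X$. The *DAG of* a stable layering gives each node $X$ the family $\mathbf F_X$. Listing the layers in order, each in reverse peeling order, gives a topological order of this DAG.

**Proposition 1.** *All the calls to* STABILIZE *in a run use $O(n^3)$ tests in total. In a stable layering, every top clique is a family of $\mathcal B^*$. The DAG $\mathcal B$ of this layering is an I-map with moral graph $\mathcal G^*$, and*

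$$\dim\mathcal B=\Delta+\sum_{\mathbf S\text{ spurious}}w(\mathbf S).\tag{3}$$

*Proof.* Consider a top clique that has passed a probe, in a completely peeled layer. If it were spurious, it would be an obstruction, against Lemma 4(ii). So it is contained in the family in $\mathcal B^*$ of its last node, and equals this family by maximality. Therefore line 4 sees at most $n$ passes in the whole run. Lemmas 2 and 3 account for the other probes.

When $X$ is deleted, its predecessors in the above order of $\mathcal B$ are the nodes of $\mathbf W\setminus\{X\}$. By (P1), $\mathbf F_X\setminus\{X\}$ separates $X$ from $\mathbf W\setminus\mathbf F_X$ in $\mathcal G$, which is the moral graph of an ancestral set. Hence $X$ is independent of its other predecessors given its parents. So $P$ factorizes along $\mathcal B$, and $\mathcal B$ is an I-map.

By (P2), $\mathcal S(\mathcal B)$ is exactly the collection of admitted sets, and (1) gives (3). Finally, every family of $\mathcal B$ is a clique of $\mathcal G^*$, and every family of $\mathcal B^*$ is admitted. The two moral graphs are therefore equal. □

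## 4 From the Markov Nets to a Near-Optimal Bayes Net

By (3), it remains to reduce the weight of the spurious sets. Fix $k\ge1$. Call a set *deep* if, in $\mathcal B^*$, its nodes have $k$ common children that are pairwise adjacent. Otherwise call it *shallow*. Supersets of shallow sets are shallow. The next lemma shows that the deep sets can be left alone.

**Lemma 5.** *The nonempty deep sets outside $\mathcal S^*$ have total weight at most $\Delta/(r^k-1)$.*

*Proof.* For each such set $\mathbf S$, fix a set $\mathbf C$ of $k$ pairwise adjacent common children. For every nonempty $\mathbf C'\subseteq\mathbf C$, we have $\mathbf S\cup\mathbf C'\in\mathcal S^*$. These sets have total weight

$$w(\mathbf S)(\|\mathbf C\|-1)\ge w(\mathbf S)(r^k-1).$$

Moreover, $\mathbf S$ is the longest initial segment of $\mathbf S\cup\mathbf C'$, for $\prec$, that is outside $\mathcal S^*$. So no member of $\mathcal S^*$ arises from two different sets $\mathbf S$. Summing and using (1) gives the bound. □

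### 4.1 The approximation scheme

To *settle* a set $\mathbf T$ is to probe it repeatedly, as long as it is admitted and has not passed. Lemma 4(ii) has the following consequence.

- **(S)** If $\mathbf T$ is an obstruction of some stable layering of the run, then $\mathbf T$ is no longer admitted once it has been settled.

```
Algorithm REFINE
Input : integer k ≥ 1
Output : DAG B
  1. start from the single layer V and call STABILIZE
  2. while some top clique Q is unmarked do
  3.     mark Q
  4.     foreach nonempty T ⊆ Q with |Q \ T| < k do settle T
  5.     call STABILIZE
  6. return the DAG of the current layering
End of algorithm
```

As an example, let $\mathcal B^*$ have binary nodes $X,Y,Z_1,Z_2$, with all the arcs following this order except $X\to Y$. Then $\Delta=14$ and $\mathcal G^*$ is complete. The single layer is stable, and its DAG has dimension 15. The only spurious set is $\{X,Y\}$. For $k=2$ it is deep and survives. For $k=3$ it is probed, the layers become $\{X,Y\}$ and $\{Z_1,Z_2\}$, and the output is equivalent to $\mathcal B^*$.

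**Proposition 2.** *Let $d$ be the maximum in-degree of $\mathcal B^*$. Algorithm* REFINE *uses*

$$O\Big(n^3+nd^2\sum_{i<k}\binom{d+1}{i}\Big)=O(n^{k+2})$$

*tests and time $n^{k+O(1)}$. It returns an I-map $\mathcal B$ with moral graph $\mathcal G^*$ such that every set in $\mathcal S(\mathcal B)\setminus\mathcal S^*$ is deep. In particular, $\dim\mathcal B\le\rho_k\Delta$.*

*Proof.* Marked cliques are families of $\mathcal B^*$, so there are at most $n$ of them, each with at most $d+1$ nodes. Settling a set involves at most one pass. Lemma 2 and Proposition 1 then give the number of tests. The remaining work is polynomial per settled set and per split.

A spurious set of the final layering lies in an obstruction $\mathbf T$, which lies in a marked top clique $\mathbf Q$ of the same layer. By (S), $\mathbf T$ has not been settled, so $|\mathbf Q\setminus\mathbf T|\ge k$. By Lemma 4(i), $\mathbf T$ and its subsets are deep. Equation (3) and Lemma 5 give the ratio. □

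This proves part (a) of the Theorem. Taking $k=\lceil\log_r(1+1/\varepsilon)\rceil$ gives the ratio $1+\varepsilon$.

The algorithm is also anytime. One may run lines 2–5 for $k=1,2,\dots$ on the same layering, clearing the marks between stages. The moral graph stays equal to $\mathcal G^*$, the dimension never increases, and the relative excess after stage $k$ is at most $1/(r^k-1)$. A spurious set has at least two nodes, so a deep one forces $d\ge k+1$. For $k\ge d$ we thus get $\mathcal S(\mathcal B)=\mathcal S^*$. The sets of size two and three then show that $\mathcal B$ has the skeleton and V-structures of $\mathcal B^*$.

### 4.2 Reaching the optimal exponent

By Lemma 4(i), an obstruction omits the last node of any top clique of its layer that contains it. Knowing this node would save a factor $n$ at line 4. Although it is unknown, it can be confined to a short list for most cliques, without any test. In this subsection, the numbers of states are at most a constant $s$.

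**Lemma 6.** *Given a stable layering and an integer $L\ge2$, one can compute in polynomial time a set $\Gamma(\mathbf Q)\subseteq\mathbf Q$ for each top clique $\mathbf Q$ with the following properties. Call $\mathbf Q$ missed if its last node is not in $\Gamma(\mathbf Q)$. Then*

$$\sum_{\mathbf Q}|\Gamma(\mathbf Q)|=O(Ln\log(Ln)),\qquad\sum_{\mathbf Q\text{ missed}}\|\mathbf Q\|\le5\Delta/L.$$

*Proof.* There are at most $n$ top cliques. Let $\mu\le2\Delta$ be the largest $\|\mathbf Q\|$ among them, and let $\lambda=\lceil\log_2(2Ln)\rceil$. If $\|\mathbf Q\|\le2^{-\lambda}\mu$, set $\Gamma(\mathbf Q)=\emptyset$. Such cliques contribute at most $\Delta/L$ to the second sum. Divide the others into $\lambda$ *classes*, defined by $2^{-j-1}\mu<\|\mathbf Q\|\le2^{-j}\mu$ for $0\le j<\lambda$.

*A forest.* Let $X$ belong to layer $\mathbf K$. If $\mathbf F_X\setminus\{X\}$ meets $\mathbf K$, attach $X$ to the first deleted node $Y$ of this set. Otherwise make $X$ a root. In the first case, (P2) gives $\mathbf F_X\setminus\{X\}\subseteq\mathbf F_Y$. By induction from the roots, $\mathbf F_X\cap\mathbf K$ lies in the tree of $X$.

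*Bags.* We define sets $\mathbf H_X\supseteq\mathbf F_X$ with $\|\mathbf H_X\|\le\mu$. Note that $\|\mathbf F_X\|\le\mu$, since $\mathbf F_X$ lies in a top clique. For a root, let $\mathbf H_X=\mathbf F_X$. If $X$ is attached to $Y$, start from $\mathbf H_Y\cup\{X\}$ and remove nodes outside $\mathbf F_X$ until the bound holds. Each removal at least halves $\|\cdot\|$, so adjacent bags differ in at most $c=1+\lceil\log_2s\rceil$ nodes. If $\mathbf F_X$ belongs to a class, then $\|\mathbf H_X\setminus\mathbf F_X\|<2^\lambda$, so $|\mathbf H_X\setminus\mathbf F_X|<\lambda$.

*Groups.* Traverse a tree with $t$ nodes by a depth-first walk of fewer than $2t$ steps. For each class, list the top cliques $\mathbf F_X$ of this tree and class by the first visit to $X$. Cut the list into groups of $L$ consecutive cliques, leaving a remainder of fewer than $L$.

- For $\mathbf Q$ in the remainder, let $\Gamma(\mathbf Q)=\mathbf Q\cap\mathbf K$. This set has at most $t$ nodes and contains the last node of $\mathbf Q$.
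- For $\mathbf Q$ in a group, let $\Gamma(\mathbf Q)$ be $\mathbf Q$ minus the intersection of the group.

*First sum.* Suppose that the group of $\mathbf Q$ spans $\ell$ steps of the walk. A node of $\mathbf Q$ absent from another member $\mathbf F_X$ either belongs to $\mathbf H_X\setminus\mathbf F_X$, or enters or leaves the bag during these steps. So $|\Gamma(\mathbf Q)|\le L\lambda+c\ell$. For a given tree and class, the values $\ell$ add up to at most $2t$. Summing over all trees and classes, remainders included, gives at most $(2c+2)L\lambda n$.

*Second sum.* If two cliques of a group were missed, each would contain the last node of the other, so they would have the same last node. This is impossible for distinct families of $\mathcal B^*$. Each group thus has at most one missed clique, which carries at most a fraction $2/L$ of the group's total $\|\cdot\|$. By (2), the groups contribute at most $4\Delta/L$. □

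Splits create new top cliques and new obstructions, so the lists must be recomputed. We show that a constant number of rounds is enough.

```
Algorithm FASTREFINE
Input : integers k ≥ 2, p ≥ 1, L ≥ 2
Output : DAG B
  1. start from the single layer V and call STABILIZE
  2. repeat p times
  3.     compute Γ(Q) for every top clique Q
  4.     list the nonempty sets Q \ C with C ⊆ Q, |C| < k, C ∩ Γ(Q) ≠ ∅
  5.     settle every listed set
  6.     call STABILIZE
  7. return the DAG of the current layering
End of algorithm
```

**Proposition 3.** FASTREFINE *uses $O(pLn^{k+1}\log(Ln))$ tests. It returns an I-map $\mathcal B$ with moral graph $\mathcal G^*$ and*

$$\dim\mathcal B\le\Big(\rho_k+\frac{5p}{L}+\frac{2(p+2)}{2^p}\Big)\Delta.$$

*Proof.* A listed set is specified by $\mathbf Q$, a node of $\Gamma(\mathbf Q)$ and at most $k-2$ other nodes. So each round lists $O(Ln^{k-1}\log(Ln))$ sets, each causing at most one pass of $O(n^2)$ tests. All other probes use $O(n^3)$ tests. By Proposition 1, it remains to bound the sum in (3).

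Let $\Lambda_0$ be the layering after line 1, and $\Lambda_j$ the layering after round $j$. The deep spurious sets of $\Lambda_p$ weigh at most $(\rho_k-1)\Delta$ by Lemma 5. Those contained in a clique missed in some round weigh at most $5p\Delta/L$ by Lemma 6. Call a set *residual* if it is shallow and lies in no missed clique of any round. Supersets of residual sets are residual. So every remaining spurious set lies in a residual obstruction $\mathbf T$ of $\Lambda_p$, and it suffices to bound the sum of $\|\mathbf T\|$ over these obstructions.

*Step 1: for $j<p$, a residual obstruction $\mathbf T$ of $\Lambda_j$ is not admitted in $\Lambda_{j+1}$.* Let $\mathbf Q\supseteq\mathbf T$ be a top clique of its layer. Since $\mathbf Q\in\mathcal S^*$, the set $\mathbf C=\mathbf Q\setminus\mathbf T$ is nonempty. By Lemma 4(i), it contains the last node of $\mathbf Q$, and $|\mathbf C|<k$ because $\mathbf T$ is shallow. As $\mathbf Q$ is not missed, $\mathbf C$ meets $\Gamma(\mathbf Q)$. So $\mathbf T$ is listed, and (S) applies.

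*Step 2: a residual obstruction $\mathbf T$ of $\Lambda_p$ lies in a top clique $\mathbf Q$ of $\Lambda_0$ with $|\mathbf Q\setminus\mathbf T|\ge p$.* A residual obstruction of $\Lambda_{j+1}$ is spurious in $\Lambda_j$, but by Step 1 it is not an obstruction there. It is therefore strictly contained in an obstruction of $\Lambda_j$, which is again residual. Apply this for $j=p-1,\dots,0$, and assign $\mathbf T$ to a top clique of $\Lambda_0$ containing the resulting set.

*Step 3: distinct obstructions of $\Lambda_p$ have distinct last nodes in the topological order of $\mathcal B$.* Two obstructions ending at the same node $X$ have the same layer and lie in $\mathbf F_X$. By Lemma 4(i), both are initial segments of $\mathbf F_X$ for $\prec$. They are thus nested, and equal by maximality.

Now sort the obstructions assigned to $\mathbf Q$ by decreasing last node in the order of $\mathcal B$. The $i$-th one omits the last nodes of the previous $i-1$, and these nodes belong to $\mathbf Q$. With Step 2, it omits at least $\max(p,i-1)$ nodes of $\mathbf Q$. Hence

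$$\sum_{\mathbf T\text{ assigned to }\mathbf Q}\|\mathbf T\|\le\|\mathbf Q\|\sum_{i\ge1}2^{-\max(p,i-1)}=\frac{p+2}{2^p}\,\|\mathbf Q\|.$$

Summing over $\mathbf Q$ and using (2) gives the last term of the bound. □

Given $\rho>\rho_k$, choose first $p$ and then $L$ so that the two error terms add up to at most $\rho-\rho_k$. Both are constants, so the time is $n^{k+O(1)}$, and part (b) of the Theorem follows.

## 5 Lower bounds

Here all variables have $r$ states. Every DAG is the exact independence structure of some such distribution (Meek, 1995), so we may describe instances by their DAGs.

Both bounds use the same argument. Let $\mathcal B^0$ be a fixed DAG and $\mathcal B^1$ a random one. Assume that no output is correct for both, and that each fixed test distinguishes them with probability at most $\pi$. Run an algorithm making at most $q$ tests on both, with the same random bits. Its tests on $\mathcal B^0$ do not depend on $\mathcal B^1$, so the two runs differ with probability at most $q\pi$. If each run succeeds with probability at least $2/3$, they differ with probability at least $1/3$. Hence $q\ge1/(3\pi)$.

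**Proposition 4.** *Fix $r$, $k\ge1$ and $1\le\rho<\rho_k$. Returning a directed I-map of dimension at most $\rho\Delta$ with probability at least $2/3$ requires $\Omega(n^{k+2})$ tests.*

*Proof.* Choose a constant $m\ge2$ such that

$$\theta=1-r^{-k}+\big(1+m(r-1)\big)r^{-m-k}$$

satisfies $\rho\theta<1$. This is possible because $\theta\to1/\rho_k$ as $m$ grows. Let $\mathcal B^0$ be a complete DAG. By Lemma 1, all its directed I-maps are complete, and they have dimension $r^n-1$.

Draw uniformly a partition $(\mathbf A,\mathbf M,\mathbf C)$ of $\mathcal V$ with $|\mathbf M|=m$ and $|\mathbf C|=k$. List $\mathbf A$, then $\mathbf M$, then $\mathbf C$. Let $\mathcal B^1$ contain all the arcs following this order, except those inside $\mathbf M$. Then

$$\dim\mathcal B^1=(r^{n-m-k}-1)+m(r-1)r^{n-m-k}+(r^n-r^{n-k})=\theta r^n-1.$$

So $\rho\dim\mathcal B^1<r^n-1$, and no output is correct for both DAGs.

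Every test reports a dependence for $\mathcal B^0$. For $\mathcal B^1$, the statement $X\perp\!\!\!\perp Y\mid\mathbf Z$ requires $X,Y\in\mathbf M$, $\mathbf A\subseteq\mathbf Z$ and $\mathbf C\cap\mathbf Z=\emptyset$. In that case $\mathcal V\setminus\mathbf Z$ has at most $m+k$ nodes and contains $\mathbf C$. For a fixed test, this leaves at most $2^{m+k}$ choices of $\mathbf C$ and $n^{m-2}$ choices of $\mathbf M$, among $\Theta(n^{m+k})$ partitions. Thus $\pi=O(n^{-k-2})$. □

Applying Proposition 4 with $k-1$ in place of $k$ proves part (c) of the Theorem. The slower algorithm REFINE is also optimal, for the stronger structural guarantee that it provides.

**Proposition 5.** *Fix $k\ge1$. Returning, with probability at least $2/3$, an I-map $\mathcal B$ such that all sets in $\mathcal S(\mathcal B)\setminus\mathcal S^*$ are deep requires $\Omega(n^{k+2})$ tests.*

*Proof.* Let $\mathcal B^0$ be complete on a set $\mathbf K$ of $\lceil n/2\rceil$ nodes, every other node having parent set $\mathbf K$. Draw uniformly a node $N\notin\mathbf K$, a pair $\{X,Y\}\subseteq\mathbf K$, and a set $\mathbf C\subseteq\mathbf K\setminus\{X,Y\}$ of size $k-1$. Let $\mathbf A$ be the rest of $\mathbf K$. On $\mathbf K\cup\{N\}$, let $\mathcal B^1$ have all the arcs following the order $\mathbf A,X,N,Y,\mathbf C$, except $X\to Y$. The other nodes keep parent set $\mathbf K$.

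The set $\mathbf A\cup\{X,N,Y\}$ belongs to $\mathcal S(\mathcal B^0)$ but not to $\mathcal S(\mathcal B^1)$. In $\mathcal B^1$, its only common children are the $k-1$ nodes of $\mathbf C$, so it is shallow. By Lemma 1, no output is correct for both DAGs.

In both DAGs, two nodes outside $\mathbf K$ are independent exactly when the conditioning set contains $\mathbf K$. All other pairs except $\{X,Y\}$ are adjacent in both. In $\mathcal B^1$, the only set separating $X$ from $Y$ is $\mathbf A\cup\{N\}$. So a single test distinguishes the two DAGs, and this test determines the random choice. There are $\Theta(n^{k+2})$ choices, whence $\pi=O(n^{-k-2})$. □

## 6 Related works and limitations

The strategy of learning an MN first, and directing it by removing nodes that lie in a single maximal clique, is due to Gonzales and Jouve (2006). Our algorithms keep their assumptions and their conclusion, and add a bound on the dimension. Proposition 2 also replaces their exponential anytime phase by one with an explicit convergence rate.

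For exact recovery, MARVEL uses $O(n^2+nd^22^d)$ tests, and $\Omega(n^2+nd2^d)$ are needed (Mokhtarian et al., 2025). Franquesa Monés et al. (2026) use $n^{O(\omega)}$ tests, where $\omega$ is the size of the largest undirected clique of the essential graph. Neither bound is polynomial on all DAGs. Shiragur et al. (2024) use $O(n^5)$ tests on all DAGs, but return a graph over groups of variables, with no bound on the dimension.

The NP-hardness results of Chickering et al. (2004) and Bhattacharyya et al. (2025) concern the same objective as ours, for distributions with hidden variables, so they do not apply under DAG-isomorphism. The approximation algorithms of Ziegler (2008) and Harviainen et al. (2026) maximize explicitly given local scores, which is a different problem. We know of no earlier approximation scheme for the dimension of an I-map.

Several tools are borrowed. Inferring non-ancestry from an independence destroyed by one more conditioning variable appears in Claassen and Heskes (2011). Shiragur et al. (2024) and Franquesa Monés et al. (2026) use this idea to build nested ancestral sets, and PROBE is a variant of their step. Probing subsets of a clique resembles the removability tests of MARVEL. The bags of Lemma 6 adapt the smooth tree decompositions of Bodlaender (1996). Hiding missing arcs in a clique is the device behind the exact-recovery lower bounds of Zhang et al. (2024) and Mokhtarian et al. (2025). The new ingredients are the analysis of obstructions, the charging argument of Lemma 5, and the short lists and rounds of Section 4.2.

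Our results are theoretical. They assume sound tests with possibly large conditioning sets, and they give no bound on the database size. The lower bounds apply to learners that only test pairs of variables. When $d=O(\log n)$, exact recovery is already polynomial, so the gain concerns larger in-degrees. Full tables are then too large to write down, and (3) is best read as a weighted distance between the learned structure and the true one. Finally, the logarithmic factor in part (b) may be unnecessary, and we have not determined the exponent at the thresholds $\rho=\rho_k$ or for $\rho>\rho_1$.

## References

A. Bhattacharyya, D. Choo, S. Gayen, and D. Myrisiotis. 2025. Learnability of parameter-bounded Bayes nets. In *Proceedings of AAAI*.

H.L. Bodlaender. 1996. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing*, 25(6):1305–1317.

D.M. Chickering. 2002. Optimal structure identification with greedy search. *Journal of Machine Learning Research*, 3:507–554.

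D.M. Chickering, D. Heckerman, and C. Meek. 2004. Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research*, 5:1287–1330.

T. Claassen and T. Heskes. 2011. A logical characterization of constraint-based causal discovery. In *Proceedings of UAI*.

M. Franquesa Monés, J. Zhang, and C. Uhler. 2026. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.

C. Gonzales and N. Jouve. 2006. Learning Bayesian networks structure using Markov networks. In *Proceedings of PGM*.

J. Harviainen, F. Sommer, and M. Sorge. 2026. Exact and approximate algorithms for polytree learning. arXiv:2605.03622.

Z. Hu and R.J. Evans. 2020. Faster algorithms for Markov equivalence. In *Proceedings of UAI*.

S.L. Lauritzen, A.P. Dawid, B.N. Larsen, and H.-G. Leimer. 1990. Independence properties of directed Markov fields. *Networks*, 20(5):491–505.

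C. Meek. 1995. Strong completeness and faithfulness in Bayesian networks. In *Proceedings of UAI*.

E. Mokhtarian, S. Elahi, S. Akbari, and N. Kiyavash. 2025. Recursive causal discovery. *Journal of Machine Learning Research*, 26. arXiv:2403.09300.

K. Shiragur, J. Zhang, and C. Uhler. 2024. Causal discovery with fewer conditional independence tests. In *Proceedings of ICML*.

P. Spirtes, C. Glymour, and R. Scheines. 2000. *Causation, Prediction, and Search*, second edition. MIT Press.

M. Studený, R. Hemmecke, and S. Lindner. 2010. Characteristic imset: a simple algebraic representative of a Bayesian network structure. In *Proceedings of PGM*.

J. Zhang, K. Shiragur, and C. Uhler. 2024. Membership testing in Markov equivalence classes via independence queries. In *Proceedings of AISTATS*.

V. Ziegler. 2008. Approximation algorithms for restricted Bayesian network structures. *Information Processing Letters*, 108(2):60–63.
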